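# Nearly Additive Functions of Projections: Stiefel Sampling and a Dimension-Free Stable Gleason Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Gleason's theorem, a bounded function on the projections of $\mathbb R^n$ or $\mathbb C^n$, $n\ge3$, that is additive on orthogonal pairs has the form $P\mapsto\operatorname{tr}(AP)$. We prove that this theorem is stable, uniformly in the dimension. If a bounded Borel function is additive up to an error $\varepsilon$, then it is within $C\varepsilon$ of one such trace functional on all projections, for an absolute constant $C$. This is the noncommutative form of the Kalton–Roberts theorem on nearly additive set functions. The proof extends the function from projections to positive contractions by sampling orthogonal frames from a Stiefel manifold, and then linearizes the extension on an expander graph. The second step shows that every C\*-algebra is a $\mathcal K$-space, which settles the C\*-algebra case of a conjecture of Kalton. We also obtain the stability theorem for all von Neumann algebras without a type $\mathrm I_2$ summand.

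## 1 Introduction

A quadratic form has the same sum over every orthonormal basis. Gleason (1957) proved the converse, which underlies the Born rule of quantum mechanics.

The forward direction is also a tool for estimation. Feng and Wang (2022) take finite differences along a random orthonormal frame. Each direction is uniformly distributed, so the mean is the same as under independent sampling. Yet the directions of a full frame resolve the identity exactly, so the leading fluctuation vanishes. We use this pair of properties to study the robustness of the converse.

Let $\mathbb F\in\{\mathbb R,\mathbb C\}$, and let $\mu$ be a real function on the orthogonal projections of $\mathbb F^n$ with

$$|\mu(P+Q)-\mu(P)-\mu(Q)|\le\varepsilon\qquad\text{whenever }PQ=0.\tag{1}$$

Must $\mu$ be within $\mathcal O(\varepsilon)$ of an additive function, with a constant independent of $n$? For diagonal projections, the positive answer is the theorem of Kalton and Roberts (1983). Their proof intersects sets and recombines them point by point, and neither operation is available for general projections. Moreover, (Eq. 1) says nothing directly about projections that do not commute.

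To compare such projections, we extend $\mu$. Let $J$ be an isometry from $\mathbb F^m$ onto a subspace $E$, with $m\le n/3$. Let $U$ be a uniformly random orthonormal $m$-frame in $E^\perp$. For an $m\times m$ matrix $0\le A\le I$, put

$$V_A:=JA^{1/2}+U(I-A)^{1/2},\qquad g(A):=\mathbb E\,\mu(V_AV_A^*),\qquad \widehat\mu_E(A):=g(A)-\Big(1-\frac{\operatorname{tr}A}{m}\Big)g(0).\tag{2}$$

The function $\widehat\mu_E$ is within $4\varepsilon$ of $\mu$ on the projections of $E$. It is also additive up to $4\varepsilon$, whether or not the summands commute. From this we deduce that, for bounded Borel $\mu$ and every $n\ge3$, some self-adjoint $A$ satisfies

$$|\mu(P)-\operatorname{tr}(AP)|\le C\varepsilon\qquad\text{for every projection }P,\tag{3}$$

where $C$ is an absolute constant (Theorem 4).

**Remark 1.** The hypotheses $n\ge3$ and $\sup|\mu|<\infty$ are needed already for $\varepsilon=0$. The linear dependence on $\varepsilon$ is optimal, by scaling.

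**Frame Sums Determine the Form**

Suppose the sum of a bounded Borel function $f$ over an orthonormal basis varies by at most $\varepsilon$ with the basis. Then one quadratic form reproduces the sum of $f$ over every orthonormal $k$-frame, for all $k$ at once, with *total* error $\mathcal O(\varepsilon)$ (Corollary 1).

**Beyond Matrices**

To linearize $\widehat\mu_E$, we prove that every quasi-linear functional on a C\*-algebra is close to a linear one (Theorem 3). That is, C\*-algebras are $\mathcal K$-spaces. This includes the compact operators and the bounded operators on $\ell_2$. It also yields (Eq. 3) in von Neumann algebras (Theorem 5).

### Related Works

Exact additivity is well understood. Bunce and Wright (1992) completed the extension of Gleason's theorem to von Neumann algebras. Busch (2003) and Caves et al. (2004) observed that the theorem is elementary if additivity is *assumed* on all positive contractions. Hrushovski and Pitowsky (2004) gave effective versions in a fixed dimension. We know of no earlier bound of the form (Eq. 3) that is uniform in $n$.

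On the Banach space side, spaces of nontrivial type are $\mathcal K$-spaces (Kalton, 1978), and so are commutative C\*-algebras (Kalton and Roberts, 1983). The space $\ell_1$ is not (Kalton, 1978; Ribe, 1979). Kalton conjectured that $X$ is a $\mathcal K$-space exactly when $X^*$ has finite cotype; see Kalton (2003) and Cabello Sánchez and Castillo (2023) for this circle of problems. Duals of C\*-algebras have cotype 2 (Tomczak-Jaegermann, 1974), so the conjecture predicts Theorem 3. To our knowledge, this case was open even for the compact operators. Brudnyi and Kalton (2000) bound the relevant constant in terms of the dimension and of type constants. For matrix algebras, both bounds grow with $n$.

Our argument is closest to three earlier ones. The coupling in Section 3 applies the sampling idea of Feng and Wang (2022) to the auxiliary space of a Naimark dilation. Splitting and recombining along a sparse expanding graph is the idea of Kalton and Roberts (1983); we replace their matchings by operator-valued flows. Lemma 1 is an explicit instance of the method of Ozawa (2004) for transferring spectral gaps, applied to the noncommutative Mazur map (Raynaud, 2002), and we claim no novelty for it.

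## 2 Preliminaries

For a subspace $G\subseteq\mathbb F^n$, let $\mathrm{St}(G,k)$ be the set of $n\times k$ matrices with orthonormal columns in $G$. It carries its invariant probability measure, which we call uniform. We write $P_G$ for the projection onto $G$.

A real normed space $X$ is called *admissible* if it is the self-adjoint part of a C\*-algebra, or the space of real symmetric matrices of some size with the operator norm. An *effect* is a positive element of $X$ of norm at most one.

**Definition 1.** A function on projections is *$\varepsilon$-additive* if it satisfies (Eq. 1). A function $h$ on effects is *$\eta$-additive* if $|h(a+b)-h(a)-h(b)|\le\eta$ whenever $a$, $b$ and $a+b$ are effects.

**Definition 2.** A scalar function $F$ on a Banach space is *$\eta$-quasi-linear* if $F(tx)=tF(x)$ for all scalars $t$ and

$$|F(x+y)-F(x)-F(y)|\le\eta(\|x\|+\|y\|).$$

The space is a *$\mathcal K$-space* if for every such $F$ there is a linear functional $\ell$ with $\sup_{\|x\|\le1}|F(x)-\ell(x)|<\infty$. Neither $F$ nor $\ell$ is required to be continuous.

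We need three elementary facts. The third is a form of a continuity estimate of Kosaki (1984).

**Proposition 1.** If $U$ is uniform on $\mathrm{St}(G,k)$ and $W$ is a fixed $k\times j$ matrix with $W^*W=I$, then $UW$ is uniform on $\mathrm{St}(G,j)$.

*Proof.* Deferred to Appendix A.1. ∎

**Proposition 2.** Let $T$ be $[0,1]$ or $\{0,\frac1m,\dots,1\}$. Let $u:T\to\mathbb R$ be bounded, with $|u(s+t)-u(s)-u(t)|\le\eta$ whenever $s+t\le1$. Then $|u(t)-tu(1)|\le3\eta$ on $T$.

*Proof.* Deferred to Appendix A.1. ∎

**Proposition 3.** Let $\varphi=\varphi^+-\varphi^-$ and $\psi=\psi^+-\psi^-$ be the Jordan decompositions of two bounded hermitian functionals on a C\*-algebra. Then

$$\|\varphi^\pm-\psi^\pm\|\le6\sqrt{\|\varphi-\psi\|\,(\|\varphi\|+\|\psi\|)}.$$

*Proof.* Deferred to Appendix A.2. ∎

We also quote two published results.

**Proposition 4** (Araki, 1974; Haagerup, 1975)**.** There is a map $\xi$ from the positive functionals on a C\*-algebra into a Hilbert space such that $\|\xi(\omega)\|^2=\|\omega\|$ and

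$$\|\xi(\omega)-\xi(\omega')\|^2\le\|\omega-\omega'\|\le\|\xi(\omega)-\xi(\omega')\|\,\|\xi(\omega)+\xi(\omega')\|.$$

Here $\xi(\omega)$ represents $\omega$ in the standard form of the bidual. For matrices it is the square root, and the left inequality is the Powers–Størmer inequality.

**Proposition 5** (Lubotzky, Phillips and Sarnak, 1988)**.** There are arbitrarily large connected $18$-regular graphs whose second largest adjacency eigenvalue is at most $2\sqrt{17}$.

We call these graphs *expanders*. Write $\mathbb E_{i,j}$ for the average over two independent vertices and $\mathbb E_{i\sim j}$ for the average over edges. Since $2\sqrt{17}<9$, any Hilbert space vectors indexed by the vertices satisfy

$$\mathbb E_{i,j}\|\xi_i-\xi_j\|^2\le2\,\mathbb E_{i\sim j}\|\xi_i-\xi_j\|^2.\tag{4}$$

## 3 Extension to Effects

In this section $\mu$ is bounded, Borel and $\varepsilon$-additive, and $E,J,m$ are as in (Eq. 2). Since $J^*U=0$, we have $V_A^*V_A=I$. Thus $V_AV_A^*$ is a projection, and $\widehat\mu_E$ is well defined and bounded.

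Independent samples of $V_{A_1},V_{A_2},V_{A_3}$ are in general not orthogonal, so (Eq. 1) does not apply to them. Algorithm 1 draws all three from a single frame.

> **Algorithm 1** (Stiefel Dilation)
>
> 1. **Input:** $m\times m$ effects with $A_1+A_2+A_3=I$.
> 2. Set $a_j=A_j^{1/2}$. The matrix $[a_1\ a_2\ a_3]$ has orthonormal rows. Complete it to a $3m\times3m$ unitary matrix $O$ over $\mathbb F$, with remaining rows $[b_1\ b_2\ b_3]$.
> 3. Sample $\widetilde U$ uniformly from $\mathrm{St}(E^\perp,2m)$. This is possible because $n\ge3m$.
> 4. **Output:** $V_j=Ja_j+\widetilde Ub_j$ for $j=1,2,3$.

### 3.1 Additivity of the Extension

**Theorem 1.** The function $\widehat\mu_E$ is $4\varepsilon$-additive on effects.

*Proof.* Run Algorithm 1. The matrix $[V_1\ V_2\ V_3]=[J\ \widetilde U]\,O$ has orthonormal columns. Hence the projections $V_jV_j^*$ are mutually orthogonal, and

$$V_1V_1^*+V_2V_2^*+V_3V_3^*\overset{①}{=}P_E+\widetilde U\widetilde U^*.$$

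Next we identify the marginals. From $O^*O=I$ we get $b_j^*b_j=I-A_j$. By polar decomposition, $b_j=W_j(I-A_j)^{1/2}$ for a fixed $2m\times m$ matrix with $W_j^*W_j=I$. Proposition 1 shows that $\widetilde UW_j$ is uniform on $\mathrm{St}(E^\perp,m)$. So $V_j$ has the law of $V_{A_j}$, and

$$\mathbb E\,\mu(V_jV_j^*)\overset{②}{=}g(A_j).$$

Apply (Eq. 1) twice to ①, take expectations, and use ②. This gives

$$\Big|g(A_1)+g(A_2)+g(A_3)-\mathbb E\,\mu(P_E+\widetilde U\widetilde U^*)\Big|\overset{③}{\le}2\varepsilon.$$

The expectation in ③ does not depend on the input. Comparing the inputs $(A,B,I-A-B)$ and $(A+B,0,I-A-B)$ yields

$$|g(A)+g(B)-g(A+B)-g(0)|\le4\varepsilon.$$

The left side equals $|\widehat\mu_E(A)+\widehat\mu_E(B)-\widehat\mu_E(A+B)|$. ∎

### 3.2 Bias of the Extension

**Theorem 2.** Every projection $Q$ on $\mathbb F^m$ satisfies $|\widehat\mu_E(Q)-\mu(JQJ^*)|\le4\varepsilon$.

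*Proof.* For $0\le j\le m$, let $\kappa(j)$ be the mean of $\mu$ over projections onto uniformly random $j$-dimensional subspaces of $E^\perp$. Then $g(0)=\kappa(m)$. Splitting a uniform frame into two parts gives $|\kappa(i+j)-\kappa(i)-\kappa(j)|\le\varepsilon$. By Proposition 2,

$$\Big|\kappa(j)-\frac jm\,g(0)\Big|\overset{①}{\le}3\varepsilon.$$

Let $r=\operatorname{tr}Q$. We have $V_QV_Q^*=JQJ^*+U(I-Q)U^*$, a sum of two mutually orthogonal projections. Therefore

$$|g(Q)-\mu(JQJ^*)-\kappa(m-r)|\overset{②}{\le}\varepsilon.$$

Combine ② with ① at $j=m-r$. ∎

## 4 Linear Approximation

It remains to pass from approximate to exact linearity. Adding $k$ unit vectors two at a time loses a factor $\log k$ per vector. We avoid this loss by writing each member of a zero-sum family as a signed sum of $18$ vectors of bounded norm. Each new vector will occur exactly twice, with opposite signs.

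### 4.1 Approximation of Quasi-Linear Functionals

**Lemma 1.** Let $X$ be admissible. Let $\varphi_1,\dots,\varphi_k\in X^*$ be indexed by the vertices of an expander, with mean $\bar\varphi$. Then

$$\sum_i\|\varphi_i-\bar\varphi\|\le2048\sum_{\text{edges }\{i,j\}}\|\varphi_i-\varphi_j\|.$$

*Proof.* The space $X^*$ is isometrically a space of hermitian functionals on a C\*-algebra. In the real case, it is the space of symmetric matrices with the trace norm, inside the dual of a complex matrix algebra. After translating and scaling, assume $\bar\varphi=0$ and $\mathbb E_i\|\varphi_i\|=1$. Put

$$\delta=\mathbb E_{i\sim j}\|\varphi_i-\varphi_j\|,\qquad \xi_i^\pm=\xi(\varphi_i^\pm),\qquad m_\pm=\mathbb E_i\|\varphi_i^\pm\|,$$

so that $m_++m_-=1$. By (Eq. 4), Propositions 3 and 4, and the Cauchy–Schwarz inequality,

$$\mathbb E_{i,j}\|\xi_i^\pm-\xi_j^\pm\|^2\le2\,\mathbb E_{i\sim j}\|\varphi_i^\pm-\varphi_j^\pm\|\overset{①}{\le}12\sqrt{2\delta}.$$

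Also $\mathbb E_{i,j}\|\xi_i^\pm+\xi_j^\pm\|^2\le4m_\pm$. Thus

$$1\overset{②}{\le}\mathbb E_{i,j}\|\varphi_i-\varphi_j\|\overset{③}{\le}\big(12\sqrt{2\delta}\big)^{1/2}\cdot2\big(\sqrt{m_+}+\sqrt{m_-}\big)\le\big(96\sqrt{2\delta}\big)^{1/2},$$

where ② is Jensen's inequality, and ③ uses ① and the right inequality in Proposition 4. Hence $\delta\ge1/18432$. The graph has $9k$ edges, and $18432/9=2048$. ∎

**Theorem 3.** Let $K=4\cdot10^5$ and $C_0=44K+3$, and let $X$ be admissible.

(a) If $F:X\to\mathbb R$ is $\eta$-quasi-linear, then some linear $\ell$ satisfies $|F(x)-\ell(x)|\le K\eta\|x\|$ for all $x$.

(b) If $h$ is bounded and $\eta$-additive on the effects of $X$, then some bounded linear $\ell$ satisfies $|h(a)-\ell(a)|\le C_0\eta$ for all effects $a$.

(c) Every C\*-algebra is a $\mathcal K$-space, and (a) holds for it over $\mathbb C$ with $3K$ in place of $K$.

Items (b) and (c) are reductions to item (a), and are proved in Appendix A.3.

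*Proof of Theorem 3(a).* We may assume $\eta=1$. Take an expander on $k$ vertices, and orient each edge $e$ from $e^-$ to $e^+$. For a family $y=(y_e)$ in $X$, define

$$(\operatorname{div}y)_i=\sum_{e^+=i}y_e-\sum_{e^-=i}y_e.$$

Let $x=(x_1,\dots,x_k)$ satisfy $\|x_i\|\le1$ and $\sum_ix_i=0$. For any $\varphi_1,\dots,\varphi_k\in X^*$, Lemma 1 gives

$$\sum_i\varphi_i(x_i)=\sum_i(\varphi_i-\bar\varphi)(x_i)\le2048\sum_e\|\varphi_{e^+}-\varphi_{e^-}\|=\sup_{\max_e\|y_e\|\le2048}\ \sum_i\varphi_i\big((\operatorname{div}y)_i\big).$$

By the separation theorem, $x$ lies in the closure of the convex set $\{\operatorname{div}y:\max_e\|y_e\|\le2048\}$. The remainder $x-\operatorname{div}y$ has sum zero and can be made arbitrarily small. Routing it along a spanning tree, we find $y$ with

$$x\overset{①}{=}\operatorname{div}y,\qquad\max_e\|y_e\|\le4096.$$

Add the $18$ terms at a vertex along a binary tree of depth $5$. Each level contributes an error of at most $18\cdot4096$. Since $F$ is odd, ① gives

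$$\Big|F(x_i)-\sum_{e^+=i}F(y_e)+\sum_{e^-=i}F(y_e)\Big|\le5\cdot18\cdot4096\le K.$$

When we sum over $i$, every $F(y_e)$ cancels. Therefore

$$\Big|\sum_iF(x_i)\Big|\overset{②}{\le}Kk.$$

Now let $z_1,\dots,z_r$ be nonzero, with $\sum_jz_j=0$ and $\sum_j\|z_j\|=1$. Put $t=k-r$, and cut $tz_j$ into $\lceil t\|z_j\|\rceil$ equal parts. This produces at most $k$ vectors in the unit ball, which we pad with zeros. By homogeneity and ②, $t\,|\sum_jF(z_j)|\le Kk$. Letting $k\to\infty$ and rescaling gives

$$\Big|\sum_jF(z_j)\Big|\overset{③}{\le}K\sum_j\|z_j\|\qquad\text{whenever }\sum_jz_j=0.$$

Finally, for $z\in X$ define

$$q(z)=\inf\Big\{\sum_j\big(F(z_j)+K\|z_j\|\big):\ \sum_jz_j=z\Big\},$$

over finite decompositions. Applying ③ to $z_1,\dots,z_r,-z$ shows $q(z)\ge F(z)-K\|z\|$. So $q$ is finite and sublinear. The Hahn–Banach theorem gives a linear $\ell$ with $\ell\le q\le F+K\|\cdot\|$. Replacing $z$ by $-z$ gives the matching lower bound. ∎

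### 4.2 Approximation of Functions of Projections

**Theorem 4.** Let $n\ge3$, and let $\mu$ be a bounded, Borel, $\varepsilon$-additive function on the projections of $\mathbb F^n$. Then some self-adjoint $A$ satisfies (Eq. 3), where:

(a) for each $n$, the constant $C$ can be chosen to depend only on $n$;

(b) for all $n\ge36$, one can take $C=10^{12}$.

In particular, one absolute constant works for all $n\ge3$.

Item (a) is needed only for $n<36$. It follows from Gleason's theorem by compactness, as shown in Appendix A.4. The proof of item (b) does not use Gleason's theorem.

*Proof of Theorem 4(b).* Put $C_1=4C_0+4$. Let $E$ be any subspace with $1\le\dim E\le n/3$. Theorems 1, 2 and 3(b) give a linear functional $\ell_E$, on the self-adjoint operators with range in $E$, such that

$$|\mu(Q)-\ell_E(Q)|\overset{①}{\le}C_1\varepsilon\qquad\text{for all projections }Q\le P_E.$$

These functionals nearly agree where they overlap. A self-adjoint contraction $Y$ with range in $E\cap E'$ is a convex combination of differences of two projections with ranges in $E\cap E'$. Hence ① gives

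$$|\ell_E(Y)-\ell_{E'}(Y)|\overset{②}{\le}4C_1\varepsilon.$$

To glue them, write $I=P_1+\dots+P_7$ with nonzero projections of rank at most $\lceil n/7\rceil$. For $i\le j$, let $E_{ij}$ be the sum of the ranges of $P_i$ and $P_j$. Since $n\ge36$, we have $\dim E_{ij}\le2(n+6)/7\le n/3$. For self-adjoint $Y$, put

$$Y_{ii}=P_iYP_i,\qquad Y_{ij}=P_iYP_j+P_jYP_i\quad(i<j).$$

These $28$ operators sum to $Y$, and each has norm at most $\|Y\|$. Define the self-adjoint matrix $A$ by

$$\operatorname{tr}(AY)=\sum_{i\le j}\ell_{E_{ij}}(Y_{ij}).$$

Let $Q$ be a nonzero projection of rank at most $n/21$, and let $E=\sum_iP_i(\operatorname{ran}Q)$. Then $\dim E\le n/3$ and $Q\le P_E$. Moreover, $Q_{ij}$ has range in $E\cap E_{ij}$. By ① and ②,

$$|\mu(Q)-\operatorname{tr}(AQ)|\le|\mu(Q)-\ell_E(Q)|+\sum_{i\le j}\big|\ell_E(Q_{ij})-\ell_{E_{ij}}(Q_{ij})\big|\le113\,C_1\varepsilon.$$

Since $\lfloor n/21\rfloor\ge n/42$, every nonzero projection $P$ is an orthogonal sum of at most $42$ such $Q$. Thus

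$$|\mu(P)-\operatorname{tr}(AP)|\le(42\cdot113\,C_1+41)\,\varepsilon\le10^{12}\varepsilon.$$

For $P=0$, (Eq. 1) gives $|\mu(0)|\le\varepsilon$. ∎

**Corollary 1.** Let $n\ge3$, and let $f$ be a bounded Borel function on the unit sphere of $\mathbb F^n$. Suppose the sums of $f$ over any two orthonormal bases differ by at most $\varepsilon$. Then there is a self-adjoint $A$ such that, for every $k$ and all orthonormal $v_1,\dots,v_k$,

$$\Big|\sum_{i=1}^k\big(f(v_i)-v_i^*Av_i\big)\Big|\le(C+1)\varepsilon.$$

*Proof.* Two orthonormal bases of one subspace have a common completion, so their sums differ by at most $\varepsilon$. Let $\mu(P)$ be the expected sum of $f$ over a uniform orthonormal basis of the range of $P$. Then $\mu$ is bounded and Borel, and $\mu(P)$ is within $\varepsilon$ of the sum over any such basis. Concatenating random bases of two orthogonal subspaces shows that $\mu$ is $\varepsilon$-additive. Apply Theorem 4. ∎

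## 5 Discussions and Conclusion

### 5.1 Implications on von Neumann Algebras

A general von Neumann algebra has no uniform distribution on frames. Section 3 can then be replaced by a compactness argument, at the price of a non-explicit constant. We use the following theorem of Bunce and Wright (1992): if a von Neumann algebra has no direct summand of type $\mathrm I_2$, then every bounded, finitely additive function on its projections extends to a bounded linear functional.

**Theorem 5.** There is an absolute constant $C'$ with the following property. Let $\mathcal M$ be a von Neumann algebra with no type $\mathrm I_2$ summand, and let $\mu$ be a bounded $\varepsilon$-additive function on its projections. Then some bounded hermitian functional $\varphi$ satisfies $|\mu(p)-\varphi(p)|\le C'\varepsilon$ for all projections $p$.

*Proof.* Let $d(\mu)=\inf_\varphi\sup_p|\mu(p)-\varphi(p)|$. The infimum is attained, by weak\* compactness. Suppose no constant works. After subtracting best approximants and scaling, we get $\varepsilon_l$-additive functions $\mu_l$ on algebras $\mathcal M_l$ with $d(\mu_l)=\sup|\mu_l|=1$ and $\varepsilon_l\to0$.

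Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The function $(p_l)_l\mapsto\lim_{\mathcal U}\mu_l(p_l)$ is bounded and finitely additive on the projections of $\prod_l\mathcal M_l$. This algebra has no type $\mathrm I_2$ summand, so the function extends to a bounded linear functional $\Phi$.

By the spectral theorem, each effect $a\in\mathcal M_l$ has an expansion $a=\sum_{j\ge1}2^{-j}p_j(a)$ in projections. Fix one, taking $p_j(a)=a$ when $a$ is a projection. Put

$$h_l(a)=\sum_j2^{-j}\mu_l(p_j(a)).$$

Then $h_l$ extends $\mu_l$ and $|h_l|\le1$. The series converge uniformly, so $\lim_{\mathcal U}h_l(a_l)=\Phi((a_l)_l)$ for every sequence of effects.

Let $\eta_l$ be the least number for which $h_l$ is $\eta_l$-additive. Choose $a_l,b_l$ with additivity defect at least $\eta_l/2$. Linearity of $\Phi$ gives $\lim_{\mathcal U}\eta_l=0$. But Theorem 3(b) gives $1=d(\mu_l)\le C_0\eta_l$ for all $l$, a contradiction. ∎

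For complex matrices, this also removes the Borel assumption from (Eq. 3).

**Remark 2.** Suppose in Theorem 4 that $\mu\ge0$ and $\mu(I)=1$. Testing (Eq. 3) on $I$ and on the negative spectral projection of $A$ gives $\operatorname{tr}A_-\le C\varepsilon$ and $|\operatorname{tr}A_+-1|\le2C\varepsilon$. So $A$ is within $3C\varepsilon$ of a density matrix in trace norm. A nearly additive probability assignment therefore obeys the Born rule up to $4C\varepsilon$, in every dimension $n\ge3$.

### 5.2 Conclusion

Sampling several dilations from one orthogonal frame turns additivity on orthogonal projections into additivity on all effects, with the error multiplied only by four. Flows on an expander then give a linear approximant. Together these steps prove a dimension-free stable Gleason theorem, and the second shows that C\*-algebras are $\mathcal K$-spaces. We have not optimized the constants, and we do not settle Kalton's conjecture for general Banach spaces.

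## A Proofs

### A.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The law of $UW$ is invariant under the linear isometries of $G$. This compact group acts transitively on $\mathrm{St}(G,j)$, so the law is the uniform one. ∎

*Proof of Proposition 2.* Subtracting $tu(1)$, assume $u(1)=0$, and let $S=\sup|u|$. For $t\le\frac12$, the bound $|u(2t)-2u(t)|\le\eta$ gives $|u(t)|\le(S+\eta)/2$. For $t>\frac12$, we have $|u(t)|\le|u(1-t)|+\eta$. Hence $S\le S/2+3\eta/2$. ∎

### A.2 Proof of Proposition 3

Regard the functionals as normal functionals on the bidual. Put $\eta=\|\varphi-\psi\|$ and $s=\|\varphi\|+\|\psi\|$, so that $\eta\le s$. Let $p$ be the support projection of $\varphi^+$, and write $\omega_p(a)=\omega(pap)$. Then $\varphi_p=\varphi^+$.

Since $\|\psi^+\|=\sup_{0\le a\le1}\psi(a)$, we have $\|\psi^+\|\le\|\varphi^+\|+\eta$. Also $\psi(p)\ge\|\varphi^+\|-\eta$. Therefore

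$$\psi^+(1-p)+\psi^-(p)=\|\psi^+\|-\psi(p)\overset{①}{\le}2\eta.$$

For a positive functional $\omega$, the identity $a-pap=(1-p)a+pa(1-p)$ and the Cauchy–Schwarz inequality give

$$\|\omega-\omega_p\|\overset{②}{\le}2\sqrt{\omega(1-p)\,\|\omega\|}.$$

Now $\varphi^+-\psi^+=(\varphi-\psi)_p+\big((\psi^+)_p-\psi^+\big)-(\psi^-)_p$. By ① and ②, its norm is at most

$$\eta+2\sqrt{2\eta s}+2\eta\le6\sqrt{\eta s}.$$

For the negative parts, apply this to $-\varphi$ and $-\psi$. ∎

### A.3 Proofs of Theorem 3(b) and 3(c)

*Proof of Theorem 3(b).* For positive $a\ne0$, put $F(a)=\|a\|\,h(a/\|a\|)$, and put $F(0)=0$. Proposition 2, applied to $t\mapsto h(ta/\|a\|)$, gives

$$|F(a)-s\,h(a/s)|\overset{①}{\le}3\eta s\qquad\text{for all }s>0\text{ with }s\ge\|a\|.$$

This also holds for $a=0$, since $|h(0)|\le\eta$. Extend $F$ to $X$ by $F(x)=F(x_+)-F(x_-)$. The extension is homogeneous.

Take $x,y\in X$, not both zero, and set $s=2(\|x\|+\|y\|)$. The positive element

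$$w:=(x+y)_++x_-+y_-=(x+y)_-+x_++y_+$$

has norm at most $s$. For either decomposition, use ① three times and $\eta$-additivity twice. This shows that the sum of $F$ over the three terms is within $11\eta s$ of $s\,h(w/s)$. Subtracting the two estimates, we see that $F$ is $44\eta$-quasi-linear.

Item (a), together with ① at $s=1$, gives a linear $\ell$ with $|h-\ell|\le(44K+3)\eta$ on effects. Since $h$ is bounded, so is $\ell$. ∎

*Proof of Theorem 3(c).* Let $F$ be complex-valued and $\eta$-quasi-linear. Apply item (a) to the real and imaginary parts of $F$ on the self-adjoint elements, obtaining $\ell_1$ and $\ell_2$. Let $\ell$ be the complex-linear extension of $\ell_1+i\ell_2$. Write $x=a+ib$ with $a,b$ self-adjoint, so that $\|a\|,\|b\|\le\|x\|$. Then

$$|F(x)-\ell(x)|\le2\eta\|x\|+|F(a)-\ell(a)|+|F(b)-\ell(b)|\le(2+2\sqrt2K)\,\eta\|x\|\le3K\eta\|x\|.\qquad∎$$

### A.4 Proof of Theorem 4(a)

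We use Gleason's theorem in the following form: for $n\ge3$, a nonnegative function on the unit sphere of $\mathbb F^n$ with the same sum over all orthonormal bases equals $x\mapsto x^*Ax$ for a self-adjoint $A$. Adding a constant extends this to bounded functions.

Let $Rf(x)$ be the mean of $f$ over the unit sphere of $x^\perp$. Then $R^2f(x)=\mathbb Ef(z)$, where $y$ is a uniform unit vector in $x^\perp$ and $z$ is a uniform unit vector in $y^\perp$. The law of $z$ is invariant under the isometries fixing $x$. Also, $x^*z$ is distributed as one coordinate of a uniform unit vector in $\mathbb F^{n-1}$, which has a density because $n\ge3$. So $z$ has a density on the sphere, and the densities for different $x$ are rotations of one another. Rotations act continuously on $L^1$. Hence $R^2$ maps uniformly bounded families of Borel functions to equicontinuous families.

Suppose item (a) fails in dimension $n$. After subtracting best approximants and scaling, we get $\varepsilon_l$-additive functions $\mu_l$ with $\varepsilon_l\to0$ and $\sup|\mu_l|=1$, each at uniform distance $1$ from the trace functionals.

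Put $f_l(x)=\mu_l(xx^*)$. Complete $x$ to an orthonormal basis by a uniform frame in $x^\perp$, and take expectations. Proposition 1 and (Eq. 1) give

$$f_l+(n-1)Rf_l=\mu_l(I)+o(1)$$

uniformly on the sphere. Substituting this relation into itself gives $f_l=c_l+(n-1)^2R^2f_l+o(1)$, with bounded constants $c_l$.

By the Arzelà–Ascoli theorem, a subsequence of $(f_l)$ converges uniformly. Its limit has the same sum over all orthonormal bases, so it equals $x^*Ax$ for some self-adjoint $A$. Along this subsequence, $\mu_l(P)\to\operatorname{tr}(AP)$ uniformly in $P$. This contradicts the choice of $\mu_l$. ∎
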